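\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{\bf Rotation Synchronization without Relaxation:\\ A Sharp Noise Threshold for Spurious Local Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotation synchronization asks for $n$ elements of $SO(d)$ given noisy copies of their pairwise ratios. Landscape guarantees for its least squares formulation in general dimension first relax each rotation to a $d\times p$ matrix with $p>d$. We determine how much Gaussian noise the original problem, with $p=d$, tolerates. Let the noise level be $\sigma=\lambda\sqrt n/d^{3/2}$, where $\log n\le d\le n^{1/5}$. If $\lambda<4\sqrt2$, then with high probability every second-order critical point of the likelihood on $SO(d)^n$ is a global maximizer. If $\lambda>4\sqrt2$, then with high probability there is a spurious local maximizer. This threshold lies a factor of order $d$ below the spectral threshold, in a range where the semidefinite relaxation is tight and the Burer--Monteiro landscape with $p\ge 2d$ is benign. We also describe all spurious second-order critical points: each is close to a mirror image of the ground truth in which every node restores its orientation by a reflection of its own.
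\end{abstract}

\section{Introduction}

In rotation synchronization one observes
\[
A_{ij}=G_iG_j^{\top}+\sigma W_{ij},\qquad 1\le i<j\le n,
\]
where $G_1,\dots,G_n\in SO(d)$ are unknown and the $W_{ij}$ are standard Gaussian matrices. The maximum likelihood estimator maximizes a quadratic form over $SO(d)^n$. The usual way to deal with the nonconvexity is to enlarge the search space, either to a semidefinite program (SDP) or to its Burer--Monteiro factorization, whose variables are $d\times p$ matrices with orthonormal rows.

Ling~\cite{L20} proved that the factorized problem has a \emph{benign} landscape, meaning that all second-order critical points are global maximizers, when $p\ge 2d+1$ and the noise is small. One step of that proof uses a spare column to show that the Lagrange multiplier of every node is positive semidefinite. A remark in~\cite[Section 5.2]{L20} notes that for $p=d$ the argument only controls the sum of the two smallest eigenvalues. This leaves room for one negative eigenvalue per node, and we ask whether that room is ever used:
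\begin{center}
\emph{Can Gaussian noise create a local maximizer at which\\ almost every multiplier has a negative eigenvalue?}
\end{center}
It can, and at the noise levels we study these are the only spurious local maximizers. We can therefore also answer a second question, with the exact constant:
\begin{center}
\emph{At what noise level does the unrelaxed landscape stop being benign?}
\end{center}

\subsection{Related works and our contribution}

The SDP was shown to be tight for $\sigma\lesssim n^{1/4}/d^{3/4}$ in~\cite{L20}, and for $\sigma\lesssim\sqrt n/(d+\sqrt{d\log n})$ in~\cite{L22}. The landscape analysis of the factorization goes back to~\cite{BBV16} for $d=1$. After~\cite{L20}, McRae and Boumal~\cite{MB24} reduced the rank to $p\ge d+2$ without noise and $p\ge d+3$ with noise, on general graphs. Criteria in terms of the condition number of the dual certificate were given in~\cite{L23,RW24,L26}. The most recent of these~\cite{L26} covers $p\ge d+2$, and also $p=d+1$ when $d\le3$. The spurious points exhibited in~\cite{RW24,L26} belong to specially designed data matrices.

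Less is known at $p=d$. Without noise, the complete graph has no spurious local maximizer~\cite{SS09}. For $d=2$ the problem is phase synchronization, where a benign landscape under noise was established in~\cite{B16}. For $d\ge3$ there are local results around the estimator~\cite{ZLS23}, and methods that leave bad points by raising the dimension~\cite{DRWMC20}. Zhang and Cui~\cite{ZC26} recently proved convergence of the randomly initialized power method over $O(3)$. That method can jump between connected components, so its convergence does not settle the landscape question.

Our contribution is the threshold $\sigma=4\sqrt2\,\sqrt n/d^{3/2}$ for the unrelaxed problem, proved from both sides. We know of no earlier published bound on this threshold, from either side, for growing $d$. The positive half shows that no extra column is needed up to the square of the noise level $n^{1/4}/d^{3/4}$ of~\cite{L20}. The negative half shows that typical data have spurious local maximizers even though the ratio of noise to signal in operator norm is only of order $1/d$.

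Several of our tools are borrowed. Tangent directions of the form $\Phi-S_i\Phi^\top S_i$ are used in~\cite{MB24,L23}. Bounding a Gaussian quadratic form by a linear one is a standard use of the Sudakov--Fernique inequality. Our matching lower bound is a two-step version of Bolthausen's conditioning argument~\cite{Bo14}, which is also used in~\cite{ZC26}. The new steps are the reduction of critical points to reflections, the test directions built from resolvents, and an energy barrier obtained from a fine estimate of the top eigenvalue of a deformed Gaussian matrix.

\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the model and records the results we quote. Section~\ref{s:main} states the theorems, and Section~\ref{s:proof} proves them.

\subsection{Notation}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and put $\sym X=(X+X^\top)/2$ and $|X|=(X^\top X)^{1/2}$. A matrix $S\in\RR^{nd\times d}$ has $d\times d$ blocks $S_i$. The symbol $\ave_i$ is the average over the $n$ nodes, and $\ave_k$ is the average over the $d$ coordinates. The two components of $O(d)$ are $O^+=SO(d)$ and $O^-$. A GOE matrix of variance $v$ is symmetric with independent centered Gaussian entries, of variance $v$ above the diagonal and $2v$ on it. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The letters $c,C$ denote positive constants.

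\section{Preliminaries}\label{s:prelim}

\subsection{The model}
Let $A=GG^\top+\sigma W$, where $W$ is symmetric, $W_{ii}=0$, and the blocks above the diagonal have independent $\mathcal N(0,1)$ entries. We study
\begin{equation}\label{P}
\max_{S\in SO(d)^n} f(S):=\lag A,SS^\top\rag. \tag{P}
\end{equation}
On $O(d)^n$ every connected component trivially contains a local maximizer. So for $O(d)$ synchronization with $p=d$ the meaningful question concerns the component of the ground truth, and that question is equivalent to~\eqref{P}. Throughout we assume
\begin{equation}\label{regime}
\log n\le d\le n^{1/5},\qquad \sigma=\lambda\frac{\sqrt n}{d^{3/2}},\qquad \lambda=\lambda_n>0\ \text{ is bounded}.
\end{equation}
Implied constants may depend on an upper bound for $\lambda$, and on a positive lower bound where one is assumed.

The substitution $S_i\leftarrow G_i^\top S_i$ preserves the law of the noise. In the proofs we therefore take $G=Z$, the matrix all of whose blocks equal $I$. Put
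\[
\Delta=\frac{\sigma W}{n},\qquad \tau=\frac{\sigma}{\sqrt n},\qquad \theta=\tau\sqrt{\frac d2}=\frac{\lambda}{\sqrt2\,d},\qquad \beta=\frac{\theta d}{4}=\frac{\lambda}{4\sqrt2}.
\]
With $M=M(S)=\ave_iS_i$ we have $f(S)/n^2=\|M\|_F^2+\lag\Delta,SS^\top\rag/n$. The map $S\mapsto SQ$ preserves $f$ for every $Q\in O(d)$. Hence $f$ has the same landscape on $(O^+)^n$ and on $(O^-)^n$. If both sets are allowed, any point can be normalized so that $M$ is symmetric positive semidefinite.

\subsection{Optimality conditions}
Define
\[
F_i=(\Delta S)_i,\qquad H_i=M+F_i,\qquad \Gamma_i=S_i^\top H_i .
\]
Differentiating $f$ along the curves $S_ie^{t\Omega_i}$ shows that $S$ is a \emph{second-order critical point} (SOCP) exactly when every $\Gamma_i$ is symmetric and
\begin{equation}\label{socp}
\|\ave_i\dot S_i\|_F^2+\frac1n\lag\Delta,\dot S\dot S^\top\rag\le\ave_i\lag\Gamma_i,\Omega_i\Omega_i^\top\rag,\qquad \dot S_i=S_i\Omega_i,
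\end{equation}
for all skew-symmetric $\Omega_1,\dots,\Omega_n$. Up to scaling and conjugation, $\Gamma_i$ is the multiplier of~\cite{L20}. Take a single nonzero $\Omega_i$ of rank two and use $\Delta_{ii}=0$. This gives the remark quoted above: the two smallest eigenvalues of $\Gamma_i$ have a nonnegative sum.

\subsection{Quoted results}
We use textbook facts on Gaussian concentration, nets, quadratic forms and the GOE~\cite{AGZ10,V18}, together with the following three results.

\paragraph{The global maximizer \cite[Theorems 3.1, 3.2 and Section 4]{L22}.} Suppose $\sigma<c_0\sqrt n/(d+\sqrt{d\log n})$ for a small absolute constant $c_0$. With high probability the SDP is tight, the maximizer of $f$ on $O(d)^n$ is unique up to a right factor, and it has a representative $\widehat S$ with
\[
\max_i\|\widehat S_i-I\|_F\lesssim\tau(d+\sqrt{d\log n}),\qquad \max_i\|(W\widehat S)_i\|_F\lesssim\sqrt n\,(d+\sqrt{d\log n}).
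\]
The second bound is membership in the set $\mathcal N_{\xi,\infty}$ of~\cite{L22}. That paper also has noise in the diagonal blocks, which changes $f$ by a constant and $(W\widehat S)_i$ by $O(d)$. Under~\eqref{regime} the hypothesis holds, and we obtain
\begin{equation}\label{mle}
\max_i\|\widehat S_i-I\|_F+\max_i\|(\Delta\widehat S)_i\|_F=O(d^{-1/2}).
\end{equation}

\paragraph{Polar factors \cite{Li95}.} If $H=R|H|$ and $H'=R'|H'|$ are invertible square matrices, then
\begin{equation}\label{polar}
\|R-R'\|\le\frac{2\|H-H'\|}{\sigma_{\min}(H)+\sigma_{\min}(H')},
\end{equation}
and the same holds with the Frobenius norm on both sides.

\paragraph{Sudakov--Fernique inequality \cite{C05}.} Let $X_t$ and $Y_t$ be continuous Gaussian processes on a compact set, with $\E X_t=\E Y_t$ and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$. Then $\E\max X_t\le\E\max Y_t$.

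\section{Main theorem}\label{s:main}

\subsection{The threshold}
\begin{theorem}[Sharp threshold for the unrelaxed landscape]\label{thm:main}
Assume~\eqref{regime}.
\begin{enumerate}[(a)]
\item If $\limsup\lambda<4\sqrt2$, then with high probability every SOCP of~\eqref{P} is a global maximizer, and the global maximizer is unique up to a common rotation.
\item If $\liminf\lambda>4\sqrt2$, then with high probability~\eqref{P} has a local maximizer that is not global.
\end{enumerate}
\end{theorem}

The relaxations do not see this transition. The SDP is tight on both sides of it. By~\eqref{mle}, the dual certificate divided by $n$ equals $I-ZZ^\top/n+o(1)$ in operator norm, so its condition number is $1+o(1)$. The criterion of~\cite{L23}, which asks for a condition number at most $(p+d-2)/(2d)$, then gives a benign landscape for every $p\ge2d$.

The theorem concerns growing $d$ and bounded $\lambda$. It makes no claim about fixed $d$, about $\lambda\to4\sqrt2$, or about noise of larger order.

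\subsection{The shape of the spurious points}
\begin{theorem}[Spurious points are mirror images]\label{thm:shape}
Assume~\eqref{regime}. With high probability, for every SOCP $S$ of~\eqref{P} that is not a global maximizer there are $Q\in O^-$ and unit vectors $w_1,\dots,w_n$ such that
\[
\ave_i\big\|S_i-G_i(I-2w_iw_i^\top)Q\big\|_F^2=O(1/d),\qquad \|\ave_iw_iw_i^\top\|=O(1/d).
\]
Moreover, $\|G^\top S/n-Q\|=O(1/d)$ and $f(S)=\max f-(4+o(1))n^2$.
\end{theorem}

All singular values of the overlap $G^\top S/n$ are thus $1-O(1/d)$, but the overlap has the wrong orientation.

Here is a heuristic for the constant, which the proofs do not use. Let $N=\ave_iw_iw_i^\top$. Node $i$ reflects along the direction in which its field $H_i$ is weakest. This is the top eigenvector of $B_i+2N/\theta$, where $B_i$ is a GOE matrix of variance $1/d$. A small traceless perturbation $D$ of $B_i$ changes $\E w_iw_i^\top$ by about $2D/d$. A perturbation of $N=I/d$ is therefore fed back with gain $4/(\theta d)=1/\beta$. If $\beta<1$, the axes $w_i$ align, and their common reflection cancels the one in $Q$. If $\beta>1$, the noise pins each axis in place.

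\section{Proofs}\label{s:proof}

\subsection{The roadmap of the proof}
The first two propositions concern all SOCPs at once.

\begin{proposition}[Reduction to reflections]\label{prop:struct}
With high probability the following holds for every SOCP $S$ with $M\succeq0$.
\begin{enumerate}[(i)]
\item If $S\in(O^+)^n$, then $S$ is a global maximizer.
\item If $S\in(O^-)^n$, then $S_i=R_i(I-2w_iw_i^\top)$ for some $R_i\in SO(d)$ and unit vectors $w_i$. With $K=I-M$ and $N=\ave_iw_iw_i^\top$, each of
\[
\ave_i\|R_i-I\|,\qquad \ave_i\|R_i-I\|_F^2,\qquad \|K-2N\|_*,\qquad \|K\|
\]
is $O(\theta)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Instability below the threshold]\label{prop:unstable}
If $0<\liminf\beta\le\limsup\beta<1$, then with high probability case (ii) does not occur.
\end{proposition}

To construct a spurious maximizer we reduce $f$ to a function of one $d\times d$ matrix. Fill in the diagonal blocks of $W$ independently to obtain a GOE matrix $\widetilde W$ of variance one. For $h\in\RR^{d\times d}$ let
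\begin{align*}
\FF(h)&=\max_{S\in(O^-)^n}\Big\{2\lag h,M(S)\rag+\frac{\sigma}{n^2}\lag\widetilde W,SS^\top\rag\Big\}-\|h\|_F^2,\\
\varphi(h)&=\E\max_{O\in O^-}\lag h+\tau g,O\rag,\qquad\qquad \Psi(h)=2\varphi(h)-\|h\|_F^2,
\end{align*}
where $g$ is a standard Gaussian $d\times d$ matrix. For symmetric $D$ write $h_D=(1-2/d)I-\theta D$, and set
\[
\HH=\{h_D:\ \|D\|\le r,\ \|D\|_F^2\le\delta_d\,d\}.
\]
Its boundary $\partial\HH$ is taken within the symmetric matrices.

\begin{proposition}[Barrier above the threshold]\label{prop:barrier}
If $\liminf\beta>1$, there are $r\in(0,1/4]$, $\delta_d\to0$ and $c>0$ such that $\max_{\partial\HH}\Psi\le\max_{\HH}\Psi-c/d^2$ for large $n$.
\end{proposition}

\begin{proposition}[Approximation of $\FF$]\label{prop:approx}
Let $\liminf\beta>1$, and take $\HH$ as above.
\begin{enumerate}[(i)]
\item With high probability $\max_{\HH}(\FF-\Psi)\le o(d^{-2})$.
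\item For any deterministic sequence $h\in\HH$, with high probability $\FF(h)\ge\Psi(h)-o(d^{-2})$.
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(a) It suffices to exclude case (ii) of Proposition~\ref{prop:struct} along subsequences on which $\beta$ converges. In that case $2-O(\theta)\le\Tr K=O(\theta d)$, which is impossible if $\beta\to0$. If the limit is positive, Proposition~\ref{prop:unstable} applies.

(b) Apply Proposition~\ref{prop:approx}(ii) at a maximizer of $\Psi$ on $\HH$. Together with Propositions~\ref{prop:approx}(i) and~\ref{prop:barrier}, this shows that with high probability the maximum of $\FF$ on $\HH$ is attained at some $h^\circ\notin\partial\HH$. We have $h^\circ\succ0$, and $\FF(hQ)=\FF(h)$ for $Q\in SO(d)$. By the polar decomposition, $h^\circ$ is a local maximizer of $\FF$ on all of $\RR^{d\times d}$.

Put $\tilde f=(f+\sigma\Tr\widetilde W)/n^2$, so that
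\[
\FF(h)=\max_{S\in(O^-)^n}\big\{\tilde f(S)-\|h-M(S)\|_F^2\big\}.
\]
Let $S$ attain this maximum at $h^\circ$. Then $h^\circ$ is a local maximizer of $h\mapsto\tilde f(S)-\|h-M(S)\|_F^2$, so $M(S)=h^\circ$. For $S'$ near $S$,
\[
\tilde f(S')\le\FF(M(S'))\le\FF(h^\circ)=\tilde f(S).
\]
Thus $S$ is a local maximizer on $(O^-)^n$ with $\det M(S)>0$. The global maximizers on $(O^-)^n$ are the points $\widehat SQ$ with $Q\in O^-$, and these have $\det M<0$ by~\eqref{mle}. Multiplying $S$ on the right by a reflection gives a spurious local maximizer of~\eqref{P}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shape}]
After normalization, $S$ is in case (ii) of Proposition~\ref{prop:struct}. This gives every claim except the value of $f$. For that, note that $\|M\|_F^2=d-2\Tr K+\|K\|_F^2=d-4+o(1)$ and $\|S-Z\|_F^2=2n\Tr K=O(n)$. Since $\|\Delta\|=O(\theta)$ by Lemma~\ref{lem:noise} below,
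\[
|\lag\Delta,SS^\top-ZZ^\top\rag|\le\|\Delta\|\,\|S-Z\|_F\|S+Z\|_F=o(n).
\]
Hence $f(S)=f(Z)-(4+o(1))n^2$. The same estimate and~\eqref{mle} give $0\le f(\widehat S)-f(Z)=o(n^2)$.
\end{proof}

\subsection{Basic estimates}

\begin{lemma}\label{lem:linear}
Let $O\in O(d)$. Suppose $\Gamma=O^\top H$ is symmetric and its two smallest eigenvalues have sum $\gamma\ge0$. Then for every $O'$ in the same component as $O$,
\begin{equation}\label{growth}
\lag H,O-O'\rag\ge\frac\gamma4\|O-O'\|_F^2 .
\end{equation}
If $H=R|H|$ has positive determinant, the matrices $O\in O^-$ satisfying the hypothesis are exactly the $R(I-2ww^\top)$, where $w$ is a unit eigenvector of $|H|$ for $s=\sigma_{\min}(H)$. For these, $\Gamma=|H|-2sww^\top$ and $\lag H,O\rag=\|H\|_*-2s$.
\end{lemma}
\begin{proof}
The normal form of the rotation $O^\top O'$ gives $I-\sym(O^\top O')=\sum_j(1-\cos t_j)P_j$ with projectors $P_j$ of rank two. Now $\lag\Gamma,P_j\rag\ge\gamma$ and $\|O-O'\|_F^2=4\sum_j(1-\cos t_j)$, which proves~\eqref{growth}. In the second part, $\Gamma^2=|H|^2$ and $\det\Gamma<0$. So $\Gamma$ has exactly one negative eigenvalue, and that eigenvalue has the least modulus. This gives the formulas for $\Gamma$ and $O=H\Gamma^{-1}$. The converse is immediate.
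\end{proof}

We will also use two elementary facts, valid for $R\in O(d)$ and for $H$ near $I$:
\begin{equation}\label{elem}
I-\sym R=\tfrac12(R-I)^\top(R-I),\qquad \big\||H|-\sym H\big\|=O(\|H-I\|^2).
\end{equation}
If $U$ is a fixed matrix with orthonormal columns and $P=I-UU^\top$, a GOE matrix of variance one can be realized as
\begin{equation}\label{split}
U\Xi U^\top+PgU^\top+Ug^\top P+PW'P .
\end{equation}
Here $\Xi$ and $W'$ are GOE matrices of variance one, $g$ is standard Gaussian of the same shape as $U$, and the three are independent.

\begin{lemma}\label{lem:noise}
One can couple $W$ with independent standard Gaussian $d\times d$ matrices $g_1,\dots,g_n$ so that with high probability
\begin{equation}\label{noise1}
\|\Delta\|=O(\theta),\qquad\max_i\|\tau g_i\|=O(\theta),\qquad\max_i\|(\Delta Z)_i-\tau g_i\|=O(\theta/\sqrt n).
\end{equation}
Also with high probability, all $U,V\in\RR^{nd\times d}$ whose blocks have rank at most two and Frobenius norm at most one satisfy
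\begin{equation}\label{noise2}
\frac1n|\lag\Delta,UV^\top\rag|\le C\theta\sqrt{\log d}\,\Big(\frac{\|UV^\top\|_F}{n}+\frac1d\Big).
\end{equation}
\end{lemma}
\begin{proof}
Apply~\eqref{split} to $\widetilde W$ with $U_0=Z/\sqrt n$. Then $(WZ)_i=\sqrt n\,g_i+\Xi-U_0^\top g-\widetilde W_{ii}$. Since $d\ge\log n$, the Gaussian matrices $g_i$, $\Xi$, $U_0^\top g$ and $\widetilde W_{ii}$ all have norm $O(\sqrt d)$ with high probability. Together with $\|W\|\le3\sqrt{nd}$ this gives~\eqref{noise1}.

The admissible blocks have a $1/d$-net in Frobenius norm of size $e^{Cd\log d}$. For fixed $U,V$, the variable $\lag W,UV^\top\rag$ is Gaussian with variance at most $2\|UV^\top\|_F^2$. By a union bound, $|\lag W,UV^\top\rag|\le C\sqrt{nd\log d}\,\|UV^\top\|_F$ whenever all blocks lie in the net. Rounding to the net changes $UV^\top$ by at most $2n/d$ in nuclear norm, and~\eqref{noise2} follows.
\end{proof}

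From now on $B$ is a $d\times d$ GOE matrix of variance $1/d$, and $\psi(D)=\E\lambda_{\max}(B+D)$. Note that $-\tau\sym(g_i)/\theta$ has the law of $B$.

\begin{lemma}\label{lem:psi}
For symmetric $D$ and $z>\lambda_{\max}(D)$, we have $\psi(D)\le z+d^{-1}\Tr(zI-D)^{-1}$.
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector. For unit vectors with inner product $t$, the increments of $w^\top Bw$ and of $2\lag\xi,w\rag/\sqrt d$ have variances $4(1-t^2)/d\le8(1-t)/d$. Apply the Sudakov--Fernique inequality with mean $w^\top Dw$, and use
$2\lag\xi,w\rag/\sqrt d\le w^\top(zI-D)w+\xi^\top(zI-D)^{-1}\xi/d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:struct}}
The argument is deterministic given~\eqref{mle} and~\eqref{noise1}. Let $m_1\ge\dots\ge m_d\ge0$ be the eigenvalues of $M$, and let $\epsilon=\pm1$ be the common determinant of the $S_i$. Note that $\ave_i\|F_i\|_F^2\le d\|\Delta\|^2=O(\theta)$.

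\paragraph{Step One: $m_{d-1}\ge1/3$.}
Take orthonormal eigenvectors for $m_{d-1}$ and $m_d$, and let $v$ be the second. Choose $u$ among the two so that $t_i=u^\top S_iv$ satisfies $\ave_it_i^2\le1/2$. Use~\eqref{socp} with $\dot S_i=uv^\top-S_ivu^\top S_i$. Since $\lag uv^\top,\dot S_i\rag=1-t_i^2$ and $\|\dot S_i\|_F^2\le2$, the left side is at least $1/4-o(1)$. By the symmetry of $\Gamma_i$, the right side equals
\[
\ave_i\big(u^\top H_iS_i^\top u+v^\top S_i^\top H_iv-2t_i\,u^\top H_iv\big)\le\|Mu\|^2+\|Mv\|^2+4\ave_i\|F_i\|\le2m_{d-1}^2+o(1).
\]
Hence $m_{d-1}^2\ge1/8-o(1)$.

\paragraph{Step Two: the two orientations.}
Let $Q=I$ if $\epsilon=1$ and $Q=I-2vv^\top$ if $\epsilon=-1$. Put $\rho^2=\ave_i\|S_i-Q\|_F^2$. Apply~\eqref{growth} to $(H,O,O')=(M,Q,S_i)$ and to $(H_i,S_i,Q)$, and average over $i$:
\begin{equation}\label{two}
\frac{m_{d-1}+\epsilon m_d}{4}\rho^2\le\lag M,Q-M\rag\le\ave_i\lag F_i,S_i-Q\rag\le C\sqrt\theta\,\rho .
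\end{equation}

Suppose $\epsilon=1$. Then $\rho=o(1)$, so $\widehat S^\top S/n=I+o(1)$ in operator norm. After multiplying $S$ by a rotation, we may assume that this matrix is also symmetric. Put $V=S-\widehat S$. The matrix $\widehat S^\top V/n=-V^\top V/(2n)$ has operator norm $o(1)$, so its squared Frobenius norm is $o(1)\|V\|_F^2/n$. By~\eqref{mle}, the same bound holds for $\|\ave_iV_i\|_F^2$. Also by~\eqref{mle}, the fields $\widehat H_i$ and multipliers $\widehat\Gamma_i$ of $\widehat S$ are uniformly $I+o(1)$. Adding~\eqref{growth} at $S_i$ and at $\widehat S_i$ gives
\[
\Big(\frac12-o(1)\Big)\frac{\|V\|_F^2}{n}\le\ave_i\lag H_i-\widehat H_i,V_i\rag=\|\ave_iV_i\|_F^2+\frac{\lag\Delta,VV^\top\rag}{n}=o(1)\frac{\|V\|_F^2}{n}.
\]
Thus $V=0$, which proves (i).

From now on let $\epsilon=-1$. Then $\rho^2=2(\Tr K+2m_d)\ge2$, so~\eqref{two} gives $m_d\ge m_{d-1}-o(1)\ge1/4$. Consequently $\lag M,Q-M\rag=\sum_km_k(1-m_k)-2m_d\ge\frac14\Tr K-2$. As $\rho\le2\sqrt d$, the upper bound in~\eqref{two} shows that $\Tr K=O(1)$.

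\paragraph{Step Three: the reflections.}
Let $Y=S-ZM$. Then $\|Y\|_F^2=n\Tr(I-M^2)=O(n)$ and
\begin{equation}\label{field}
F_i=(\Delta Z)_iM+(\Delta Y)_i,\qquad\text{so that}\qquad\ave_i\|F_i\|^2=O(\theta^2).
\end{equation}
Call node $i$ \emph{regular} if $\|F_i\|\le1/8$. The other nodes form a fraction $O(\theta^2)$. At a regular node $\det H_i>0$, and Lemma~\ref{lem:linear} gives $S_i=R_i(I-2w_iw_i^\top)$. Here $R_i$ is the polar factor of $H_i$, and $|H_i|w_i=s_iw_i$ with $s_i=\sigma_{\min}(H_i)$. At the other nodes choose $w_i$ arbitrarily and define $R_i$ by the same formula for $S_i$.

Comparing $H_i$ with $M$ in~\eqref{polar} at regular nodes, and using trivial bounds elsewhere, we get $\ave_i\|R_i-I\|=O(\theta)$ and $\ave_i\|R_i-I\|_F^2=O(\theta)$. Since $M=\ave_i\sym S_i$, the first identity in~\eqref{elem} gives
\[
\|K-2N\|_*\le\ave_i\big(\tfrac12\|R_i-I\|_F^2+2\|R_i-I\|\big)=O(\theta).
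\]
At regular nodes $\||H_i|-M\|=\|R_i^\top H_i-M\|\le C\|F_i\|$. With $a=\|K\|=1-m_d$, this yields
\begin{equation}\label{flat}
\big\|(|H_i|-s_iI)-(aI-K)\big\|\le C\|F_i\|,\qquad\text{and hence}\qquad\lag aI-K,N\rag=O(\theta).
\end{equation}

We next record the effect of moving the axes $w_i$. Let $y_i\perp w_i$, with $y_i=0$ unless $i$ is regular, and take $\Omega_i=y_iw_i^\top-w_iy_i^\top$. Then $\dot S_i=R_i(y_iw_i^\top+w_iy_i^\top)$, and~\eqref{socp} reads
\begin{equation}\label{hess}
\|\ave_i\dot S_i\|_F^2+\frac1n\lag\Delta,\dot S\dot S^\top\rag\le\ave_i\,y_i^\top(|H_i|-s_iI)y_i .
\end{equation}
The $y_i$ will depend on an auxiliary random symmetric matrix $X$. We bound the first term of~\eqref{hess} from below by
\begin{equation}\label{gain}
\begin{gathered}
\E_X\|\ave_i\dot S_i\|_F^2\ge\frac{(\E_X\lag X,\ave_i\dot S_i\rag)^2}{\E_X\|X\|_F^2},\\
\lag X,\ave_i\dot S_i\rag=2\ave_i\,y_i^\top Xw_i+O\big(\theta\|X\|\max_i\|y_i\|\big).
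\end{gathered}
\end{equation}

\paragraph{Step Four: $a=O(\theta)$.}
If not, there is a sequence of instances with $a/\theta\to\infty$. Let $b=\sqrt{a\theta}$. Let $P$ be the spectral projector of $K$ for $[a-b,a]$, and let $\ell$ be its rank. By~\eqref{flat}, $\lag I-P,N\rag=O(\theta/b)=o(1)$. Hence $\Tr(PK)\to2$ and $\ell a\to2$. As $a\le3/4$, we get $\ell\ge3$. Moreover $\theta\le b=o(1/\ell)$.

Let $X$ be a GOE matrix of variance $1/\ell$ on the range of $P$, so that $\E\|X\|^2=O(1)$ and $\E\|X\|_F^2=\ell+1$. At regular nodes put $y_i=(I-w_iw_i^\top)Xw_i$. Then
\[
\E\,y_i^\top Xw_i=\Big(1+\frac1\ell\Big)\|Pw_i\|^2-\frac2\ell\|Pw_i\|^4\ge\frac23\|Pw_i\|^2 .
\]
By~\eqref{gain}, the left side of~\eqref{hess} has mean at least $1/(\ell+1)-O(\theta)$. On the other hand $Xw_i$ lies in the range of $P$, so
\[
y_i^\top(aI-K)y_i\le2\|X\|^2\big(b+w_i^\top(aI-K)w_i\big).
\]
By~\eqref{flat}, the right side of~\eqref{hess} has mean $O(b)=o(1/\ell)$. This is a contradiction. \qed

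\subsection{Proof of Proposition~\ref{prop:unstable}}
Here $\theta$ is of order $1/d$. Fix $\delta\in(0,1)$ with $(1-\delta)^2>\limsup\beta$. A constant $\eta\in(0,1)$ will be chosen in terms of $\delta$. Suppose that $S$ is as in Proposition~\ref{prop:struct}(ii). In particular $\|N\|=O(1/d)$.

\paragraph{Step One: the fields are nearly Gaussian.}
Let $V_i=w_iw_i^\top$. Choose $U_i$ of rank one and norm one with $\lag(\Delta Y)_i,U_i\rag=\|(\Delta Y)_i\|$. Proposition~\ref{prop:struct} gives $\|Y+2V\|_F^2=O(n/d)$ and $\|UV^\top\|_F\le n\|N\|^{1/2}=O(n/\sqrt d)$. By~\eqref{noise2},
\[
\ave_i\|(\Delta Y)_i\|=-\frac2n\lag\Delta,UV^\top\rag+O(\theta/\sqrt d)=o(\theta).
\]
We know that $0\preceq K/\theta\preceq CI$. Fix a deterministic $1/d$-net of this set of matrices in operator norm, of size $e^{O(d^2\log d)}$, and let $D$ be a net point closest to $K/\theta$. Put $B_i=-\tau\sym(g_i)/\theta$. By~\eqref{field}, \eqref{noise1}, \eqref{elem} and Markov's inequality, all but $o(n)$ nodes are regular and satisfy
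\begin{equation}\label{gauss}
\big\||H_i|-I+\theta(D+B_i)\big\|=o(\theta).
\end{equation}
Let $\nu=2\beta D$. Its eigenvalues $\nu_k$ are nonnegative and bounded, and
\begin{equation}\label{nu}
\|N-\nu/d\|_*=O(1/d),\qquad\ave_k\nu_k=1+o(1).
\end{equation}

\paragraph{Step Two: a lower bound for the resolvents.}
Let $\Rs_i=((\psi(D)+\eta)I-D-B_i)^{-1}$, written in an eigenbasis of $D$. For a fixed net point $D$ and a fixed $i$, the following hold with probability $1-o(1)$, uniformly in $D$:
\begin{gather}
|\lambda_{\max}(D+B_i)-\psi(D)|\le d^{-1/4},\label{g1}\\
B_i\preceq(\nu+\eta I)^{-1/2}+\big(\ave_k\sqrt{\nu_k+\eta}+d^{-1/4}\big)I,\label{g2}\\
\big|1/(\Rs_i)_{kk}+d^{-1}\Tr\Rs_i-(\psi(D)+\eta-D_{kk})\big|\le d^{-1/4}\quad\text{for all }k.\label{g3}
\end{gather}
The first is Gaussian concentration. The second follows from concentration and Lemma~\ref{lem:psi}, applied to $-(\nu+\eta I)^{-1/2}$ with $z=0$. For the third, use the Schur complement formula for $(\Rs_i)_{kk}$ and the Hanson--Wright inequality. Indeed, on~\eqref{g1} we have $0\prec\Rs_i\preceq(2/\eta)I$. By interlacing, the resolvent of each principal minor of size $d-1$ obeys the same bound, and its trace is within $2/\eta$ of $\Tr\Rs_i$.

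The $B_i$ are independent and $n\ge d^5$. Hoeffding's inequality with deviation $1/d$ and a union bound show that, with high probability, for every net point all but $o(n)$ nodes satisfy \eqref{g1}--\eqref{g3}. Call a node \emph{good} if it is regular and satisfies \eqref{gauss} and \eqref{g1}--\eqref{g3} for our $D$.

At a good node, $w_i^\top(D+B_i)w_i\ge\psi(D)-o(1)$ by~\eqref{gauss} and~\eqref{g1}. Insert~\eqref{g2}, average over the good nodes, and use~\eqref{nu}:
\[
\psi(D)\le\ave_k\big(\nu_kD_{kk}+2\sqrt{\nu_k}\big)+\sqrt\eta+o(1).
\]
Now fix a good node and write $\gamma_k=(\Rs_i)_{kk}>0$. Multiply the expression in~\eqref{g3} by $\nu_k$ and average over $k$. With the last display this gives
\[
\ave_k\frac{(\sqrt{\nu_k}-\gamma_k)^2}{\gamma_k}=\ave_k\Big(\frac{\nu_k}{\gamma_k}+\gamma_k-2\sqrt{\nu_k}\Big)\le3\sqrt\eta .
\]
Since $\nu$ is bounded, $\ave_k(\sqrt{\nu_k}-\gamma_k)_+\le C\eta^{1/4}$, with $C$ independent of $\eta$.

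Let $P$ project onto the coordinates with $\nu_k\ge1-\delta$, and let $\ell$ be its rank. By~\eqref{nu} and the boundedness of $\nu$, we have $\ell\ge c\delta d$. Hence $\Tr(P\Rs_i)/\ell\ge\sqrt{1-\delta}-C\eta^{1/4}/\delta$. Choose $\eta$ so small that this is at least $1-\delta$. We then have
\begin{equation}\label{block}
\Tr(P\Rs_i)\ge(1-\delta)\ell\ \text{ at good nodes},\qquad\ave_i\|Pw_i\|^2\ge(1-\delta)\frac\ell d-o(1).
\end{equation}

\paragraph{Step Three: an ascent direction.}
Let $X$ be a GOE matrix of variance $1/d$ on the range of $P$, and put $\xi_i=Xw_i$. All expectations in this step are over $X$. We have $\E\|X\|^2=O(1)$, $\E\|X\|_F^2=\ell(\ell+1)/d$, and
\begin{equation}\label{cov}
\E\,\xi_j\xi_i^\top=\frac1d\big(\lag Pw_i,Pw_j\rag P+Pw_iw_j^\top P\big).
\end{equation}
Redefine $\Rs_i=0$ at nodes that are not good, and take $y_i=(I-w_iw_i^\top)\Rs_i\xi_i$. By~\eqref{block} and~\eqref{cov},
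\[
q:=\ave_i\E\,\xi_i^\top\Rs_i\xi_i\ge(1-\delta)^2\ell^2/d^2-o(1).
\]
We estimate the three terms of~\eqref{hess}.

At good nodes, $(|H_i|-s_iI)w_i=0$ and $|H_i|-s_iI\preceq\theta\Rs_i^{-1}$, by~\eqref{gauss} and~\eqref{g1}. So the right side has mean at most $\theta q$.

Since $\E(w_i^\top\xi_i)^2\le2/d$, we have $\ave_i\E\,y_i^\top\xi_i=q+o(1)$. By~\eqref{gain}, the first term has mean at least $(2q-o(1))^2d/(\ell(\ell+1))$.

For the second term, $\dot S_i^\top\dot S_i=y_iy_i^\top+\|y_i\|^2w_iw_i^\top$ gives
\[
\dot S^\top\dot S/n\preceq2\ave_i\Rs_i\xi_i\xi_i^\top\Rs_i+C\|X\|^2N .
\]
Wick's formula and~\eqref{cov} give $\E(\xi_i^\top\Rs_i\Rs_j\xi_j)^2\le C(\lag Pw_i,Pw_j\rag^2+1/d)$. The average of this over $i,j$ is $O(\|N\|_F^2+1/d)=O(1/d)$. Hence $\E\|\dot S\dot S^\top\|_F/n=O(d^{-1/2})$. Applying~\eqref{noise2} with $U=V=\dot S/(C\|X\|)$ shows that the second term has mean $o(1/d)$.

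Thus~\eqref{hess} implies $4q^2d/\ell^2\le\theta q+o(1/d)$. As $q$ is bounded away from zero,
\[
\beta=\frac{\theta d}4\ge\frac{qd^2}{\ell^2}-o(1)\ge(1-\delta)^2-o(1).
\]
This contradicts the choice of $\delta$. \qed

\subsection{The top eigenvalue of a deformed GOE matrix}
Call a sequence of symmetric matrices $D$ \emph{admissible} if $\|D\|\le1/2$ and $\|D\|_F^2=o(d)$. An estimate proved for all admissible sequences holds uniformly over $h_D\in\HH$. To find the barrier we need differences of $\psi$ to accuracy $o(1/d)$.

\begin{lemma}\label{lem:edge}
Let $D$ be admissible.
\begin{enumerate}[(a)]
\item The two largest eigenvalues of $B+D$ satisfy $d(\mu_1-\mu_2)\to\infty$ in probability.
\item If $D$ and $D'$ are admissible and diagonal, and differ only in the $k$th entry, then
\[
\psi(D)-\psi(D')=\frac1d\Big(\frac1{1-D_{kk}}-\frac1{1-D'_{kk}}\Big)+o(1/d).
\]
\end{enumerate}
\end{lemma}
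\begin{proof}
(a) Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $B+D$, and let $v$ be the top eigenvector. For $t\ge0$ put
\[
\chi(t)=\frac1d\sum_{j\ge2}\frac1{\mu_1+t-\mu_j}.
\]
Condition on all eigenvectors and on $\mu_2,\mu_3,\dots$. Then $\mu_1$ has a density proportional to
\[
p(x)=e^{-d(x-v^\top Dv)^2/4}\prod_{j\ge2}(x-\mu_j),\qquad x>\mu_2 .
\]
This function is log-concave and vanishes at both ends of its domain. Since $\mu_1-v^\top Dv=v^\top Bv$,
\[
(\log p)'(\mu_1+t)=d\Big(\chi(t)-\frac{v^\top Bv+t}{2}\Big).
\]
From $\int p'=0$ and Lemma~\ref{lem:psi} we get $\E\chi(0)=\frac12\E\,v^\top Bv\le\frac12\psi(0)\le1$. Moreover, concavity gives $p(x)\le e^{-dt/10}p(x+t)$ wherever $(\log p)'(x+t)\ge d/10$. Integrating over such $x$ yields
\begin{equation}\label{tail}
\Pr\Big(\chi(t)\ge\frac{\|B\|+t}{2}+\frac1{10}\Big)\le e^{-dt/10}.
\end{equation}

As $\|D\|_F^2=o(d)$, the spectral distribution of $B+D$ tends to the semicircle law. Lemma~\ref{lem:psi} with $z=1$ gives $\psi(D)\le2+o(1)$. By concentration, $\psi(D)\to2$ and $\mu_1\to2$ in probability. So for fixed $t>0$, $\chi(t)$ converges in probability to $\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-x^2}}{2+t-x}\,dx$. This integral increases to $1$ as $t\downarrow0$. Since $\chi$ is positive and decreasing and $\E\chi(0)\le1$, it follows that
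\begin{equation}\label{chi}
\chi(L/d)\to1\quad\text{in probability, for every fixed }L\ge0 .
\end{equation}
With $x=d(\mu_1-\mu_2)$, the term $j=2$ alone gives $\frac1{x(x+1)}\le\chi(0)-\chi(1/d)\to0$. This proves (a).

(b) Delete row and column $k$ of $B+D$. The argument above applies to this minor, and we now write $\mu_j$ and $\chi$ for the quantities of the minor. Put $u=\lambda_{\max}(B+D)-\mu_1$. By the Schur complement formula, $u>t$ holds for $t>0$ exactly when
\begin{equation}\label{secular}
\mu_1+t-D_{kk}-B_{kk}<\frac{\xi_1^2}{dt}+\frac1d\sum_{j\ge2}\frac{\xi_j^2}{\mu_1+t-\mu_j},
\end{equation}
where the $\xi_j$ are independent standard Gaussians, independent of the minor. Given the minor, the last term has mean $\chi(t)$ and variance at most $2\chi(t)/(d(\mu_1-\mu_2))$. By (a) and~\eqref{chi}, for fixed $L>0$,
\[
\Pr(du>L)=\Pr\big(\xi_1^2>L(1-D_{kk})\big)+o(1).
\]

To integrate over $L$ we need a tail bound. Let $t=L/d\le0.1$. Outside an event of probability $Ce^{-cd}$, we have $\mu_1\ge1.95$, $|B_{kk}|\le0.05$ and $\|B\|\le2.1$, so the left side of~\eqref{secular} is at least $1.4$. Outside a further event of probability $Ce^{-cL}$, three more bounds hold. First, $\xi_1^2/L\le0.1$. Second, $\chi(t)\le1.2$, by~\eqref{tail}. Third, the last term of~\eqref{secular} is at most $\chi(t)+0.1$, by Bernstein's inequality, because its weights are at most $1/L$ and sum to at most $1.2$. Hence $\Pr(du>L)\le Ce^{-cL}$ for $L\le d/10$.

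The event $u>0.1$ contributes $o(1)$ to $\E[du]$, by the Cauchy--Schwarz inequality and $\E u^2=O(1)$. Dominated convergence now gives $\E[du]=(1-D_{kk})^{-1}+o(1)$. The minor is the same for $D$ and $D'$, so (b) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}
For the rest of the paper $\theta$ is of order $1/d$. With $m=1-2/d$, write
\[
H=h_D+\tau g=mI-\theta(D+B)+\Omega,
\]
where $\Omega=\tau(g-g^\top)/2$ is independent of $B=-\tau\sym(g)/\theta$. On the event $\GG=\{\|g\|\le3\sqrt d\}$ we have $\|H-I\|=O(1/d)$. The complement of $\GG$ has probability at most $e^{-cd}$, and its contribution to each expectation below is exponentially small.

\begin{lemma}\label{lem:expand}
For admissible $D$, we have $\varphi(h_D)=\Tr h_D+2\theta\psi(D)+c_n+o(d^{-2})$, where $c_n$ does not depend on $D$.
\end{lemma}
\begin{proof}
On $\GG$, the maximum defining $\varphi$ equals $\|H\|_*-2\sigma_{\min}(H)$, by Lemma~\ref{lem:linear}.

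Along the segment from $mI+\tau g$ to $H$, the gradient of the nuclear norm is the polar factor $R$. It satisfies $\|\sym R-I\|=O(d^{-2})$, by~\eqref{polar} and~\eqref{elem}. Since $D$ is symmetric and $\theta\|D\|_*=o(1)$,
\[
\|H\|_*=\|mI+\tau g\|_*-\theta\Tr D+o(d^{-2}).
\]

Next, with $L=\sym H-I$, we have $H^\top H=(I+L)^2+(L\Omega-\Omega L+\Omega^\top\Omega)$. The last bracket has norm $O(d^{-2})$. The bottom eigenvector of $(I+L)^2$ is the top eigenvector $v$ of $B+D$, and $v^\top(L\Omega-\Omega L)v=0$. The corresponding spectral gap is at least $\theta(\mu_1-\mu_2)$, and $d^2$ times this tends to infinity in probability by Lemma~\ref{lem:edge}(a). First-order eigenvalue perturbation therefore gives
\[
\sigma_{\min}(H)=m-\theta\mu_1+\tfrac12\|\Omega v\|^2+\zeta/d^2,
\]
where $\zeta$ is bounded on $\GG$ and tends to zero in probability. By independence, $\E\|\Omega v\|^2=\tau^2(d-1)/2$, which does not depend on $D$. Taking expectations proves the lemma.
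\end{proof}

Since $2\Tr h-\|h\|_F^2=d-\|I-h\|_F^2$ and $I-h_D=(2/d)I+\theta D$, the lemma gives
\[
\Psi(h_D)=4\theta\,\Lambda(D)+c_n'+o(d^{-2}),\qquad\Lambda(D):=\psi(D)-\frac{\Tr D}{d}-\beta\frac{\|D\|_F^2}{d}.
\]
Choose $r\in(0,1/4]$ and $\kappa>0$ with $\beta-(1-r)^{-1}\ge\kappa$ for large $n$. Let $\delta_d=(2-\psi(0)+1/d)^{1/2}$, which tends to zero. Let $h_D\in\partial\HH$. By orthogonal invariance we may take $D$ diagonal. There are two cases.

If $\|D\|_F^2=\delta_d d$, use Lemma~\ref{lem:psi} with $z=1$ and the identity $\frac1{1-x}=1+x+\frac{x^2}{1-x}$. For large $n$ they give
\[
\Lambda(D)\le2-\kappa\delta_d\le\Lambda(0)-1/d .
\]
Otherwise $|D_{kk}|=r$ for some $k$. Let $D'$ be $D$ with this entry replaced by zero. Then $h_{D'}\in\HH$, and Lemma~\ref{lem:edge}(b) gives
\[
\Lambda(D)-\Lambda(D')=\frac{r^2}{d}\Big(\frac1{1-D_{kk}}-\beta\Big)+o(1/d)\le-\frac{\kappa r^2}{2d}.
\]
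In both cases some point of $\HH$ exceeds $\Psi(h_D)$ by at least $c/d^2$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

\paragraph{Step One: the upper bound.}
Let $g\in\RR^{nd\times d}$ be standard Gaussian. The increments of $\lag\widetilde W,SS^\top\rag$ and of $2\sqrt n\lag g,S\rag$ between $S$ and $S'$ have variances
\[
4\big(n^2d-\|S^\top S'\|_F^2\big)\qquad\text{and}\qquad8n\big(nd-\Tr S^\top S'\big).
\]
The second exceeds the first by $4\|nI-S^\top S'\|_F^2$. For the linear process the maximum splits over the nodes, so the Sudakov--Fernique inequality gives $\E\FF(h)\le\Psi(h)$.

By Gaussian concentration, $\FF(h)$ is subgaussian with variance proxy $2\sigma^2d/n^2=O(1/(nd^2))$. Both $\FF$ and $\Psi$ are $O(\sqrt d)$-Lipschitz on $\HH$ in Frobenius norm. A union bound over a $d^{-3}$-net of size $e^{O(d^2\log d)}$ gives, with high probability,
\[
\max_\HH(\FF-\Psi)\le C\big(\sqrt{\log d/n}+d^{-5/2}\big)=o(d^{-2}).
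\]
This proves (i).

\paragraph{Step Two: estimates for a single node.}
For (ii) we may take $h=h_D$ diagonal, by orthogonal invariance. For a standard Gaussian $d\times d$ matrix $g$, let $\PP(g)$ be the almost surely unique maximizer of $\lag h+\tau g,\cdot\rag$ on $O^-$. Define
\[
\Sigma_0=\E\,\PP(g),\qquad\Sigma_1=(I-\Sigma_0^2)^{1/2},\qquad J=\E\,g^\top\PP(g).
\]
These matrices are diagonal, as conjugation by diagonal sign matrices shows, and $\varphi(h)=\lag h,\Sigma_0\rag+\tau\Tr J$. If $g'$ is an independent copy of $g$, then $\bar g=g\Sigma_0+g'\Sigma_1$ is again standard Gaussian. Moreover $\E[g\,|\,\bar g]=\bar g\Sigma_0$ and $\E[g'\,|\,\bar g]=\bar g\Sigma_1$. We claim that
\begin{equation}\label{single}
\|I-\Sigma_0\|=O(1/d),\qquad\tau\|J\|=O(d^{-2}),\qquad\E\|\PP(g)-\PP(\bar g)\|_F^2=o(1).
\end{equation}

The matrix $\Sigma_0$ is a subgradient of the convex function $\varphi$ at $h$. Increase $D_{kk}$ by $1/4$ and apply Lemmas~\ref{lem:expand} and~\ref{lem:edge}(b). This gives $-\frac\theta4(\Sigma_0)_{kk}\le-\frac\theta4+O(d^{-2})$, which is the first claim.

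On $\GG$ we have $\PP(g)=R-2uw^\top$, where $u=Rw$ and $w$ are the singular vectors of $H$ for $s=\sigma_{\min}(H)$. Here $\|R-I\|=O(1/d)$, and in particular $\|\PP(g)-I\|_F\le3$. By~\eqref{elem}, Lemma~\ref{lem:linear} and $\|u-w\|=O(1/d)$,
\[
\PP(g)_{kk}=1-u_k^2-w_k^2+O(d^{-2}),\qquad(H^\top\PP(g))_{kk}=H_{kk}-2sw_k^2+O(d^{-2}).
\]
The matrices $H$ and $H^\top$ have the same law, so $\E u_k^2=\E w_k^2$. Hence $(\Sigma_0)_{kk}=1-2\E w_k^2+O(d^{-2})$, and $\E w_k^2=O(1/d)$ by the first claim. Since $|h_{kk}-s|=O(1/d)$ on $\GG$,
\[
\tau J_{kk}=\E(H^\top\PP(g))_{kk}-h_{kk}(\Sigma_0)_{kk}=2\,\E(h_{kk}-s)w_k^2+O(d^{-2})=O(d^{-2}).
\]
This is the second claim.

For the third, the first two give
\[
\E\lag h+\tau g,\PP(g)-\PP(\bar g)\rag=\tau\lag I-\Sigma_0,J\rag=O(d^{-2}).
\]
The integrand is nonnegative. On $\GG$ it is at least $\frac\gamma4\|\PP(g)-\PP(\bar g)\|_F^2$ by~\eqref{growth}, where $\gamma$ is the gap between the two smallest singular values of $H$. By~\eqref{elem}, $\gamma=\theta(\mu_1-\mu_2)+O(d^{-2})$, so $d^2\gamma\to\infty$ in probability by Lemma~\ref{lem:edge}(a). Therefore $\|\PP(g)-\PP(\bar g)\|_F\to0$ in probability. This norm is at most $6$ outside an exponentially unlikely event, and it never exceeds $2\sqrt d$. This proves~\eqref{single}.

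\paragraph{Step Three: a nearly optimal configuration.}
Apply~\eqref{split} to $\widetilde W$ with $U_0=Z/\sqrt n$, obtaining $g\in\RR^{nd\times d}$ and $W'$. Define $T$ by $T_i=\PP(g_i)$, and let $M_T=\ave_iT_i$. By the polar decomposition,
\[
T=\sqrt n\,(U_0M_T+U_1\widehat\Sigma_1),\qquad\widehat\Sigma_1=(I-M_T^\top M_T)^{1/2},
\]
where $U_1$ is a function of $g$ and $[U_0,U_1]$ has orthonormal columns. Conditionally on $g$, apply~\eqref{split} to $W'$ with $U_1$. With $\Pi=I-U_0U_0^\top-U_1U_1^\top$, we obtain
\[
\widetilde W=gU_0^\top+U_0g^\top+g'U_1^\top+U_1g'^\top+\Pi W''\Pi+\mathcal E,
\]
where $g,g',W''$ are independent. The remainder $\mathcal E$ is built from two $d\times d$ GOE matrices and the standard Gaussian matrices $U_0^\top g$ and $[U_0,U_1]^\top g'$. Hence $\|\mathcal E\|=O(\sqrt d)$ with high probability.

Our candidate is $S_i=\PP(g_i\Sigma_0+g_i'\Sigma_1)$. The tuples $(g_i,g_i',T_i,S_i)$ are independent and identically distributed, and they are independent of $W''$. The error bounds below hold in probability.

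The terms $\Pi W''\Pi$ and $\mathcal E$ contribute $O(n^{-1/2})$ to $\sigma n^{-2}\lag\widetilde W,SS^\top\rag$. Put $L_j=U_j^\top S/\sqrt n$, so that $\|L_j\|\le1$. By Chebyshev's inequality, $g^\top S/n=\Sigma_0J+O(d/\sqrt n)$ and $g'^\top S/n=\Sigma_1J+O(d/\sqrt n)$ in Frobenius norm. Therefore
\begin{align*}
\frac\sigma{n^2}\lag\widetilde W,SS^\top\rag&=2\tau\big(\lag g^\top S/n,L_0\rag+\lag g'^\top S/n,L_1\rag\big)+O(n^{-1/2})\\
&=2\tau\lag J,\Sigma_0L_0+\Sigma_1L_1\rag+O(n^{-1/2}).
\end{align*}
Since $\E\|\PP(g)-I\|_F^2=O(1)$, we have $\|M_T-\Sigma_0\|_F=O(n^{-1/2})$. The matrix square root is $\frac12$-H\"older in operator norm, so $\|\widehat\Sigma_1-\Sigma_1\|=O(n^{-1/4})$. Put $\Upsilon=\E\,\PP(g)^\top\PP(\bar g)$. In operator norm,
\[
\Sigma_0L_0+\Sigma_1L_1=M_T^\top L_0+\widehat\Sigma_1L_1+O(n^{-1/4})=\frac{T^\top S}{n}+O(n^{-1/4})=\Upsilon+O(n^{-1/4}).
\]
The matrix $J$ is diagonal and $\Upsilon_{kk}\le1$. So~\eqref{single} gives $\tau\|J\|_*=O(1/d)$ and
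\[
\tau|\lag J,I-\Upsilon\rag|\le\tau\|J\|\Tr(I-\Upsilon)=\frac{\tau\|J\|}{2}\,\E\|\PP(g)-\PP(\bar g)\|_F^2=o(d^{-2}).
\]
Finally, $|\lag h,I-S_i\rag|\le\|h\|\,\|S_i-I\|_F^2/2$ by~\eqref{elem}. Thus $\lag h,S_i\rag$ has bounded variance, and $\lag h,M(S)\rag=\lag h,\Sigma_0\rag+O(n^{-1/2})$. Since $n\ge d^5$, we conclude that
\[
\FF(h)\ge2\lag h,\Sigma_0\rag+2\tau\Tr J-\|h\|_F^2-O\big(n^{-1/2}+d^{-1}n^{-1/4}\big)-o(d^{-2})=\Psi(h)-o(d^{-2}).
\]
This proves (ii). \qed

\begin{thebibliography}{99}
\bibitem{AGZ10} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BBV16} A.~S. Bandeira, N.~Boumal and V.~Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. \emph{COLT}, 2016.
\bibitem{Bo14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
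\bibitem{B16} N.~Boumal. Nonconvex phase synchronization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{C05} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{DRWMC20} F.~Dellaert, D.~M. Rosen, J.~Wu, R.~Mahony and L.~Carlone. Shonan rotation averaging: global optimality by surfing $SO(p)^n$. \emph{ECCV}, 2020.
\bibitem{Li95} R.-C. Li. New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.} 16, 1995.
\bibitem{L20} S.~Ling. Solving orthogonal group synchronization via convex and low-rank optimization: tightness and landscape analysis. arXiv:2006.00902.
\bibitem{L22} S.~Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. \emph{SIAM J. Optim.} 32, 2022; arXiv:2012.00470.
\bibitem{L23} S.~Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670.
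\bibitem{L26} S.~Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.
\bibitem{MB24} A.~D. McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{RW24} F.~Rakoto Endor and I.~Waldspurger. Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs. Preprint, 2024.
\bibitem{SS09} A.~Sarlette and R.~Sepulchre. Consensus optimization on manifolds. \emph{SIAM J. Control Optim.} 48, 2009.
\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZC26} W.~Zhang and C.~Cui. Global convergence of the randomly initialized generalized power method for $O(3)$ synchronization under GOE noise. arXiv:2612.42054.
\bibitem{ZLS23} L.~Zhu, C.~Li and A.~M.-C. So. Rotation group synchronization via quotient manifold. arXiv:2306.12730.
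\end{thebibliography}

\end{document}
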